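\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Block Online Expectation Maximization with slowly growing blocks maximizes the missing information}
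\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The Block Online Expectation Maximization (BOEM) algorithm of Le Corff and Fort \cite{LF,LFsupp} fits a hidden Markov model (HMM) by making one EM step on each new block of $\tau_n$ observations. It is known to approach the set of fixed points of the limiting EM map when $\tau_n$ grows like $n^\beta$ with $\beta>1$. The experiments of \cite[Section~4.1]{LFsupp} also use $\tau_n\sim n$ and blocks of constant size, which that theory leaves out.

This paper shows that such blocks can change what the algorithm estimates. We consider HMMs whose transition and emission laws are unknown mixtures of known laws. They include tied-mixture HMMs \cite{BN} and, for independent data, mixture weights, incomplete contingency tables and emission tomography \cite{VSK}. The parameters that give the true law of the data form a convex set, the \emph{ridge}, and the limiting EM map fixes all of its points. For $0<\beta\le1$, we prove that BOEM moves along the ridge and almost surely selects the global maximizers of
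\[
\log\det\bigl(\mathrm{Id}+M(\theta)\bigr),
\]
where $M(\theta)$ is the fraction of missing information of Dempster, Laird and Rubin \cite{DLR}. The selection does not depend on the initial parameter or on the initial distributions used in the blocks, and it fails for every $\beta>1$. For example, in a binomial mixture with a smooth mixing density, BOEM with $\tau_n=n$ converges to a deterministic measure with finitely many atoms, even when it is started at the true density. With $\tau_n\sim n^{1.1}$ it converges to a density.

For batch EM on mixture weights, convergence to a maximizer is proved in \cite{CT,VSK} (see also \cite{Cover}), and the limit depends on the initial value. We borrow from these works the relative entropy as a Lyapunov function. The theorems on online EM in \cite{CM,LF} give convergence to a set of stationary points and do not choose within it.

The idea that noise across a set of optima creates a drift along it comes from the study of gradient descent with artificially perturbed labels \cite{BGVV}. In that setting, Damian, Ma and Lee \cite{DML} found the regularizer $-\tr\log(\mathrm{Id}-\frac\eta2\nabla^2L)$, the Euclidean analogue of our criterion, and showed that an approximate stationary point is visited. Li, Wang and Arora \cite{LWA} obtained a limiting flow for vanishing steps under a constant rank condition. For quadratically parametrized regression, \cite{LWA} and, in continuous time, \cite{PRF} identified a weighted $\ell_1$ bias. Our second order expansion of the logarithm of the weights is a discrete form of the It\^o correction used in \cite{PRF}. The results below concern the almost sure limit of an unmodified EM algorithm. No noise is added, the data may be dependent, the parameter may be a measure, and no constant rank condition is imposed along the ridge.

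The model is described in Section~\ref{sec:model} and the results are stated in Section~\ref{sec:results}. They are proved in Section~\ref{sec:proofs}, using estimates on HMMs that are collected in Section~\ref{sec:hmm}. Section~\ref{sec:appli} describes the selected parameter in several models.

\section{Assumptions and Model}\label{sec:model}

We write $|\cdot|$ for the Euclidean and operator norms and $\preceq$ for the order on symmetric matrices. A scalar added to or compared with a matrix stands for a multiple of the identity.

Let $\X$ and $\Y$ be standard Borel spaces, with a finite measure $\lambda$ on $\X$ and a $\sigma$-finite measure $\mu$ on $\Y$. Let $J$ be the disjoint union of two finite sets $J_m$ and $J_g$. Each $j\in J$ comes with a measurable set $\X_j\subset\X$ and a compact set of labels $A_j\subset\R^{r_j}$, called a \emph{dictionary}. The sets $\X_j$, $j\in J_m$, are disjoint, and so are the sets $\X_j$, $j\in J_g$. Put $r\eqdef\sum_jr_j$.

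\begin{itemize}
\item[{\bf H1}]
\begin{enumerate}[(a)]
\item For $j\in J_m$, $x\in\X_j$ and $a\in A_j$, $m^a(x,\cdot)$ is a probability density with respect to $\lambda$. For $j\in J_g$, $x\in\X_j$ and $a\in A_j$, $g^a(x,\cdot)$ is a probability density with respect to $\mu$.
\item $m^a(x,x')$ and $g^a(x,y)$ are affine functions of $a$ with measurable coefficients.
\end{enumerate}
\end{itemize}
Any finite family of kernels satisfies H1(b) once it is labelled by coordinates in its affine hull.

The parameter $\theta=(\theta_j)_{j\in J}$ consists of a probability measure on each $A_j$. The parameter set $\Theta$ is compact for the weak topology, and $\dist$ is a distance for this topology. We say that $\theta$ has full support if each $\theta_j$ has support $A_j$.

The data are generated as follows. If $X_{t-1}\in\X_j$ with $j\in J_m$, a label $a$ of type $j$ is drawn from $\theta_j$ and $X_t$ is drawn from $m^a(X_{t-1},\cdot)$. If $X_t\in\X_j$ with $j\in J_g$, a label $a$ of type $j$ is drawn from $\theta_j$ and $Y_t$ is drawn from $g^a(X_t,\cdot)$. Known densities are used for states outside these sets. Only the $Y_t$ are observed.

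Let $\kappa_j(\theta)$ and $C_j(\theta)$ be the mean and the covariance matrix of $\theta_j$. By H1(b), the transition and emission densities of the HMM $(X_t,Y_t)$ depend only on $\kappa=(\kappa_j(\theta))_j\in\R^r$. We denote them by $m_\kappa$ and $g_\kappa$. For a distribution $\chi$ on $\X$, set
\[
\ell^\chi_\tau(\kappa,y_{1:\tau})\eqdef\log\int\chi(\rmd x_0)\prod_{t=1}^\tau m_\kappa(x_{t-1},x_t)\,g_\kappa(x_t,y_t)\,\lambda(\rmd x_t).
\]
Let $N^\chi_{\tau,j}(\kappa,y_{1:\tau})$ be the conditional expectation, given $y_{1:\tau}$, of the number of labels of type $j$. This number is $\sum_t\mathbf 1_{\X_j}(X_{t-1})$ if $j\in J_m$ and $\sum_t\mathbf 1_{\X_j}(X_t)$ if $j\in J_g$.

\begin{itemize}
\item[{\bf H2}] $(X_t,Y_t)$ is a stationary HMM with parameter $\kappa_\star$, and
\begin{enumerate}[(a)]
\item each $\kappa_{\star,j}$ is interior to the convex hull of $A_j$;
\item $0<\sigma_-\le m_{\kappa_\star}\le\sigma_+<\infty$, and $\pi_j\eqdef\PP(X_0\in\X_j)>0$ for all $j$.
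\end{enumerate}
\item[{\bf H3}] The Fisher information $I\eqdef-\lim_\tau\tau^{-1}\E[\nabla^2_\kappa\ell^\chi_\tau(\kappa_\star,Y_{1:\tau})]$ is positive definite.
\item[{\bf H4}] $\tau_n=\lceil cn^\beta\rceil$ for some $c>0$ and $\beta>0$.
\end{itemize}
The limit in H3 exists and is free of $\chi$ by Lemma~\ref{lem:moments}. This assumption concerns $\kappa$ only: the parameter $\theta$ need not be identifiable.

Set $T_k\eqdef\sum_{i=1}^k\tau_i$, $\F_k\eqdef\sigma(X_t,Y_t;\,t\le T_k)$ and
\[
\gamma_k\eqdef1/\tau_{k+1},\qquad\Lambda_{n,m}\eqdef\sum_{k=n}^{m-1}\gamma_k,\qquad\Lambda_m\eqdef\Lambda_{0,m}.
\]
Thus $\Lambda_m\to\infty$ if and only if $\beta\le1$. The algorithm starts from a deterministic $\theta_0$ with full support. In the block $Y_{T_k+1:T_{k+1}}$ it uses an arbitrary $\F_k$-measurable initial distribution $\chi_k$, for instance either of the two choices compared in \cite[Figure~1]{LFsupp}. With $\kappa_k\eqdef\kappa(\theta_k)$, the update is
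\begin{equation}\label{eq:boem}
\theta_{k+1,j}(B)\eqdef\frac{\E^{\chi_k}_{\theta_k}\bigl[\text{number of labels of type $j$ in $B$}\bigm|Y_{T_k+1:T_{k+1}}\bigr]}{N^{\chi_k}_{\tau_{k+1},j}(\kappa_k,Y_{T_k+1:T_{k+1}})}.
\end{equation}
We put $\theta_{k+1}=\theta_k$ if this is undefined. For finite dictionaries, \eqref{eq:boem} is the BOEM recursion whose sufficient statistics are the indicators of the labels. Define the events
\[
\Ev_0\eqdef\{\text{every $\theta_k$ has full support}\},\qquad\Ev\eqdef\Ev_0\cap\{\lim_k\kappa_k=\kappa_\star\}.
\]
On $\Ev$ the fitted law is consistent. Nothing is assumed on the convergence of $\theta_k$.

The ridge is the compact convex set $\Ri\eqdef\{\theta:\kappa(\theta)=\kappa_\star\}$. Let $\Sigma(\theta)$ be the block diagonal matrix with blocks $C_j(\theta)/\pi_j$, and set
\[
K(\theta)\eqdef I^{1/2}\Sigma(\theta)I^{1/2},\qquad M(\theta)\eqdef1-K(\theta),\qquad\Phi(\theta)\eqdef\log\det(1+M(\theta)).
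\]
For $\theta\in\Ri$, $\Sigma(\theta)$ is the asymptotic covariance of the estimator of $\kappa$ based on the complete data, while $I^{-1}$ is the efficient covariance based on the observations. Hence $M(\theta)$ is the fraction of missing information about $\kappa$. Finally, $\KL(\nu|\theta)\eqdef\sum_j\pi_j\KL(\nu_j|\theta_j)$ denotes the weighted relative entropy.

\section{Main results}\label{sec:results}

Let $\Phi^\circ$ be the maximum of $\Phi$ on $\Ri$ and $\Ri^\circ$ the set where it is attained. By Proposition~\ref{prop:geom}, $\Sigma$ and $K$ take single values $\Sigma^\circ$ and $K^\circ$ on $\Ri^\circ$. Let $Q_j$ be the $j$-th diagonal block of the positive definite matrix
\[
(2I^{-1}-\Sigma^\circ)^{-1}=I^{1/2}(2-K^\circ)^{-1}I^{1/2},
\]
and put $q_j(a)\eqdef\pi_j^{-2}(a-\kappa_{\star,j})^TQ_j(a-\kappa_{\star,j})$. Among the affine functions $h$ with $h\le q_j$ on $A_j$, let $\mathcal H_j$ be the set of those for which $h(\kappa_{\star,j})$ is maximal. The \emph{contact set} is
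\[
A_j^\circ\eqdef\{a\in A_j:\ q_j(a)=h(a)\text{ for all }h\in\mathcal H_j\}.
\]
It lies on an ellipsoid, possibly reduced to a point, whose interior contains no label. For a finite dictionary it is the vertex set of the Delaunay face containing $\kappa_{\star,j}$ in the metric $Q_j$; see \cite{Rajan}.

\begin{proposition}\label{prop:geom}
Assume H1--3.
\begin{enumerate}[(i)]
\item $0\preceq K\preceq1$ on $\Ri$. In particular, $\Phi$ is defined and continuous near $\Ri$.
\item $\Phi$ is concave on $\Ri$, and $K$ is constant on $\Ri^\circ$.
\item $\mathcal H_j$ is not empty, and $\nu_j(A_j^\circ)=1$ for every $\nu\in\Ri^\circ$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{th:select}
Assume H1--4 with $\beta\le1$. The following statements hold almost surely on $\Ev$.
\begin{enumerate}[(i)]
\item If the dictionaries are finite, then $\dist(\theta_n,\Ri^\circ)\to0$.
\item For arbitrary dictionaries, $\Lambda_n^{-1}\sum_{k<n}\gamma_k\dist(\theta_k,\Ri^\circ)\to0$, and every limit point of $(\theta_{n,j})_n$ is carried by $A_j^\circ$.
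\item If $A_j^\circ$ is affinely independent, then all $\nu\in\Ri^\circ$ have the same component $\nu_j$, and $\theta_{n,j}\to\nu_j$.
\item If $A_j^\circ$ affinely spans $\R^{r_j}$, then $\mathcal H_j$ has a single element $h_j$ and, for every nonempty relatively open $B\subset A_j$,
\[
\Lambda_n^{-1}\log\theta_{n,j}(B)\longrightarrow-\inf_B\,(q_j-h_j).
\]
\end{enumerate}
\end{theorem}

The condition $\beta\le1$ is sharp.

\begin{theorem}\label{th:sharp}
Assume H1--4 with $\beta>1$. Almost surely on $\Ev$, $\theta_n$ converges in total variation to some $\theta_\infty\in\Ri$ that has full support and is absolutely continuous with respect to $\theta_0$. In particular, $\theta_\infty\notin\Ri^\circ$ as soon as $A_j^\circ\ne A_j$ for some $j$.
\end{theorem}

The next result bounds the probability of $\Ev$ from below. It is global for independent observations, which we describe by the following assumption.

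\begin{itemize}
\item[{\bf S1}] $\X$ is a single point, $J=J_g$ has one element, and either
\begin{enumerate}[(a)]
\item $\Y$ is finite, or
\item there is $c_0>0$ such that $g^a\ge c_0\,g_{\kappa_\star}$ for every label $a$.
\end{enumerate}
\end{itemize}
Under S1, H3 only says that distinct values of $\kappa$ give distinct laws.

\begin{theorem}\label{th:event}
Assume H1--4.
\begin{enumerate}[(i)]
\item Under S1, $\PP(\Ev_0\setminus\Ev)=0$ for every $\theta_0$. Moreover $\PP(\Ev_0)\to1$ as $c\to\infty$ under S1(a), and $\PP(\Ev_0)=1$ under S1(b).
\item In general, there is $e_0>0$, depending only on the model and on $\beta$, with the following property. If $\KL(\nu|\theta_0)\le e_0$ for some $\nu\in\Ri$, then $\PP(\Ev)\to1$ as $c\to\infty$.
\end{enumerate}
\end{theorem}

The same selection governs the long-run behavior with blocks of constant size.

\begin{theorem}\label{th:constant}
Assume H1--3 and S1(b), and let $\tau_n=\tau$ for all $n$. For every $e>0$ there is $\tau(e)$ such that, for all $\tau\ge\tau(e)$ and all $\theta_0$ with full support,
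\[
\limsup_{n\to\infty}\frac1n\,\#\{k<n:\ \dist(\theta_k,\Ri^\circ)\ge e\}\le e\qquad\PP\text{-a.s.}
\]
\end{theorem}

\begin{remark}
\begin{enumerate}[(a)]
\item By \eqref{eq:z} and \eqref{eq:N3} below, $M(\theta)$ is the linear rate at which EM contracts towards the ridge. BOEM therefore moves to where, in the sense of $\Phi$, EM is slowest.
\item The proofs use the affine structure H1(b) and the correct specification H2. Nothing is claimed for curved ridges or misspecified models. For an infinite dictionary whose contact set is affinely dependent, convergence to $\Ri^\circ$ is proved only in the averaged form of Theorem~\ref{th:select}(ii).
\end{enumerate}
\end{remark}

\section{Detailed proofs}\label{sec:proofs}

The letter $C$ denotes a finite constant that does not depend on the block sizes and may change from line to line.

\subsection{Proof of Proposition~\ref{prop:geom}}

(i) Let $\nu\in\Ri$ and $b\in\R^r$. For small $s$, the measures $(1+s\ps{a-\kappa_{\star,j}}{b_j}/\pi_j)\,\nu_j(\rmd a)$ define a parameter with mean $\kappa_\star+s\Sigma b$, where $\Sigma=\Sigma(\nu)$. Keep the law $\chi$ of $X_0$ equal to the true stationary law. At $s=0$, the score of the complete data over $\tau$ steps is a sum of martingale increments, with total variance $\tau b^T\Sigma b$. Its conditional expectation given $Y_{1:\tau}$ is $\ps{\Sigma b}{\nabla\ell^\chi_\tau(\kappa_\star)}$, which has variance $\tau b^T\Sigma I\Sigma b+O(1)$ by Lemma~\ref{lem:moments}. Hence $\Sigma I\Sigma\preceq\Sigma$, that is, $K^2\preceq K$.

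(ii) The map $K$ is affine on $\Ri$, and $K\mapsto\log\det(2-K)$ is strictly concave.

(iii) We first record the following fact.
\begin{itemize}
\item[($*$)] Let $h\le q_j$ on $A_j$ be affine. If a probability $\nu_j$ with mean $\kappa_{\star,j}$ is carried by $\{h=q_j\}$, then $h\in\mathcal H_j$ and $\nu_j(A_j^\circ)=1$.
\end{itemize}
Indeed, every affine $h'\le q_j$ satisfies $h(\kappa_{\star,j})-h'(\kappa_{\star,j})=\int(q_j-h')\,\rmd\nu_j\ge0$, with equality when $h'\in\mathcal H_j$.

Let $\nu\in\Ri^\circ$. The derivative of $\Phi$ at $\nu$ in the direction of $\nu'\in\Ri$ is $-\sum_j\pi_j\int q_j\,\rmd(\nu'_j-\nu_j)$. So $\nu_j$ minimizes $\int q_j$ among the probabilities with mean $\kappa_{\star,j}$. As a function of the prescribed mean, this minimum is convex on the convex hull of $A_j$ and is at most $q_j$ on $A_j$. By H2(a) it has a supporting affine function $h$ at $\kappa_{\star,j}$. Then $h\le q_j$ and $\int(q_j-h)\,\rmd\nu_j=0$, and ($*$) applies. \qed

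\subsection{One step of the algorithm}

Suppose that $\theta_k$ has full support and that \eqref{eq:boem} is defined. Given the states and the observations, a label of type $j\in J_m$ has density
\[
m^a/m_{\kappa_k}=1+\ps{a-\kappa_{k,j}}{\nabla_{\kappa_j}\log m_{\kappa_k}}
\]
with respect to $\theta_{k,j}$. The same holds with $g$ for $j\in J_g$. Fisher's identity then turns \eqref{eq:boem} into
\begin{equation}\label{eq:mult}
\theta_{k+1,j}=F_{k,j}\,\theta_{k,j},\qquad F_{k,j}(a)\eqdef1+\ps{a-\kappa_{k,j}}{\alpha_{k,j}},
\end{equation}
where $\alpha_{k,j}\eqdef\nabla_{\kappa_j}\ell^{\chi_k}_{\tau_{k+1}}/N^{\chi_k}_{\tau_{k+1},j}$, evaluated at $\kappa_k$ on the current block. Put
\[
z(\theta)\eqdef I^{1/2}(\kappa(\theta)-\kappa_\star),\qquad u_k\eqdef I^{-1/2}(\pi_j\alpha_{k,j})_{j\in J},
\]
and write $z_k,K_k,M_k$ for the values of $z,K,M$ at $\theta_k$. Taking moments in \eqref{eq:mult} gives
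\begin{equation}\label{eq:z}
z_{k+1}=z_k+K_ku_k,\qquad|K_{k+1}-K_k|\le C|u_k|.
\end{equation}
Define $\Gamma_k(\nu)\eqdef\sum_j\pi_j\int\log F_{k,j}\,\rmd\nu_j$. If the factors $F_{k,j}$ are positive for $n\le k<m$ and $\KL(\nu|\theta_n)<\infty$, then
\begin{equation}\label{eq:tele}
\sum_{k=n}^{m-1}\Gamma_k(\nu)=\KL(\nu|\theta_n)-\KL(\nu|\theta_m).
\end{equation}
When the factors are bounded away from zero, in particular when $u_k$ is small, expanding the logarithm gives, uniformly in $\nu\in\Theta$,
\begin{equation}\label{eq:gain}
\Gamma_k(\nu)=\ps{z(\nu)-z_k}{u_k}-\tfrac12u_k^TK(\nu)u_k+O\bigl(|u_k|^3+|u_k|^2|z(\nu)-z_k|^2\bigr).
\end{equation}
The following description of $u_k$ is proved in Section~\ref{sec:noise}.

\begin{proposition}\label{prop:noise}
Assume H1--3. There are uniformly bounded $\F_{k+1}$-measurable variables $\eps_k\in\R^r$ and $\xi_k\ge|\eps_k|+\gamma_k$ such that $\E[\eps_k|\F_k]=0$ and, for all $h\in\R^r$ and $x>0$,
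\begin{gather}
\bigl|\E[\eps_k\eps_k^T|\F_k]-\gamma_k\bigr|\le C\gamma_k^2,\qquad\E[\exp\ps h{\eps_k}|\F_k]\le\exp(C\gamma_k|h|^2),\label{eq:N1}\\
\PP(\xi_k>x|\F_k)\le C\exp\bigl(-x^2/(C\gamma_k)\bigr).\label{eq:N2}
\end{gather}
If $\xi_k+|z_k|\le1/C$, then \eqref{eq:boem} is defined and
\begin{equation}\label{eq:N3}
|u_k-\eps_k+z_k|\le C\bigl\{(\xi_k+|z_k|)(|\eps_k|+|z_k|)+\gamma_k\bigr\}.
\end{equation}
\end{proposition}

We also need some consequences of the compactness of $\Theta$. As $z(\theta)\to0$, the spectrum of $K(\theta)$ approaches $[0,1]$ and $\limsup\Phi(\theta)\le\Phi^\circ$. Moreover, for every $e>0$ there is $\delta(e)>0$ such that
\begin{equation}\label{eq:gap}
|z(\theta)|\le\delta(e)\ \text{ and }\ \dist(\theta,\Ri^\circ)\ge e\quad\Longrightarrow\quad\Phi(\theta)\le\Phi^\circ-\delta(e).
\end{equation}

\subsection{An entropy inequality}

In this section H1--4 hold. By \eqref{eq:N2} and the Borel--Cantelli lemma, $\xi_k\to0$ almost surely. Hence $\omega_k\eqdef|z_k|^2+|\eps_k|^2+\gamma_k$ tends to zero on $\Ev$. Put $\Omega_{n,m}\eqdef\sum_{k=n}^{m-1}\omega_k$.

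We call a sequence $(x_k)$ \emph{negligible} if, for every $\delta>0$, all large $n$ and all $m>n$,
\[
\Bigl|\sum_{k=n}^{m-1}x_k\Bigr|\le\delta\,(1+\Omega_{n,m}).
\]
Since $\omega_k\to0$, negligibility is preserved by a fixed shift of the index, and any sequence that is $o(\omega_k+\dots+\omega_{k-L})$ for a fixed $L$ is negligible.

\begin{lemma}\label{lem:negl}
Let $h_k\in\R^r$ and $B_k\in\R^{r\times r}$ be $\F_k$-measurable. Suppose that $|B_k|$ and $|h_k|^2/(\omega_k+\dots+\omega_{k-L})$ are bounded by a constant. Almost surely on $\Ev$, the sequences $\ps{h_k}{\eps_k}$ and $B_k(\eps_k\eps_k^T-\gamma_k)B_k^T$ are negligible.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and $n$, and let $s=\delta/(C\gamma_n)$. Since $\gamma_k$ is nonincreasing, \eqref{eq:N1} shows that
\[
\exp\Bigl(s\sum_{k=n}^{m-1}\bigl\{\pm\ps{h_k}{\eps_k}-\delta|h_k|^2\bigr\}\Bigr),\qquad m\ge n,
\]
is a supermartingale. By the maximal inequality, the sum in the exponent exceeds $\delta$ for some $m$ with probability at most $\exp(-\delta^2/(C\gamma_n))$. This is summable in $n$, which proves the first claim.

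Let $x_k$ be an entry of $B_k(\eps_k\eps_k^T-\E[\eps_k\eps_k^T|\F_k])B_k^T$. It is a centered product of two sub-Gaussian variables, so $\E[\exp(sx_k)|\F_k]\le\exp(Cs^2\gamma_k^2)$ for $|s|\gamma_k\le1/C$. The same argument applies, with $\gamma_k$ in place of $|h_k|^2$. Replacing $\E[\eps_k\eps_k^T|\F_k]$ by $\gamma_k$ adds a term $O(\gamma_k^2)$.
\end{proof}

For large $n$ and $m>n$, set
\[
W_{n,m}\eqdef\sum_{k=n}^{m-1}u_ku_k^T,\qquad\Delta_{n,m}\eqdef W_{n,m}-2\sum_{k=n}^{m-1}\gamma_k(2-K_k)^{-1}.
\]
The matrices $K_k$ may become singular, so the recursion for $z_k$ need not have a bounded relaxation time and we cannot compute $W_{n,m}$ by averaging. The proof below uses only a lower bound on $W_{n,m}$, which holds uniformly. Any excess over this bound makes the entropy decrease faster.

\begin{proposition}\label{prop:key}
Almost surely on $\Ev$, for every $\delta>0$ there is $n_0$ such that, for all $m>n\ge n_0$ and all $\nu\in\Ri$,
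\begin{equation}\label{eq:key}
\sum_{k=n}^{m-1}\Gamma_k(\nu)\ge\sum_{k=n}^{m-1}\gamma_k\{\Phi(\nu)-\Phi(\theta_k)\}+\tfrac14|\Delta_{n,m}|-\delta\,(1+\Lambda_{n,m}).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: lower bound on $\Delta_{n,m}$.} By \eqref{eq:N3} and \eqref{eq:z},
\begin{equation}\label{eq:u}
u_k=\eps_k-z_k+o(\omega_k^{1/2}),\qquad z_{k+1}=M_kz_k+K_k\eps_k+o(\omega_k^{1/2}),
\end{equation}
and $K_{k+1}-K_k\to0$. Fix $L\ge1$ and abbreviate $K=K_{k-L}$ and $M=M_{k-L}$. Iterating \eqref{eq:u} gives
\begin{equation}\label{eq:lin}
u_k=\sum_{i=0}^LB_{k,i}\,\eps_{k-i}-v_k+o\Bigl(\sum_{i=0}^L\omega_{k-i}^{1/2}\Bigr),
\end{equation}
where $v_k=M^Lz_{k-L}$, $B_{k,0}=1$ and $B_{k,i}=-M^{i-1}K$ for $i\ge1$. All these coefficients are $\F_{k-L}$-measurable.

Expand $u_ku_k^T$. Each entry of $B_{k,i}\eps_{k-i}v_k^T$, and of $B_{k,i}\eps_{k-i}\eps_{k-i'}^TB_{k,i'}^T$ with $i<i'$, is the scalar product of $\eps_{k-i}$ with an $\F_{k-i}$-measurable vector. These terms are negligible by Lemma~\ref{lem:negl}. Apply the second claim of that lemma to the terms with $i=i'$, and use $\gamma_{k-i}/\gamma_k\to1$. Up to a negligible sequence, $u_ku_k^T$ is then equal to $v_kv_k^T+\gamma_k\sum_iB_{k,i}B_{k,i}^T$. Since $1-M^2=K(2-K)$,
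\begin{equation}\label{eq:BB}
\sum_{i=0}^LB_{k,i}B_{k,i}^T=1+K^2\sum_{i=0}^{L-1}M^{2i}=2(2-K)^{-1}-K(2-K)^{-1}M^{2L}.
\end{equation}
For $x\in[0,1]$ we have $x(1-x)^{2L}/(2-x)\le1/(2L)$. So the last matrix in \eqref{eq:BB} has norm at most $1/L$ for large $k$. Now $v_kv_k^T\succeq0$, $K-K_k\to0$ and $L$ is arbitrary. Hence, for every $\delta'>0$ and all large $n$,
\begin{equation}\label{eq:lower}
\Delta_{n,m}\succeq-\delta'(1+\Omega_{n,m})\qquad\text{for all }m>n.
\end{equation}

\emph{Step 2: the entropy increment.} By \eqref{eq:u},
\begin{equation}\label{eq:ident}
-\ps{z_k}{u_k}=|u_k|^2-|\eps_k|^2+\ps{z_k}{\eps_k}+o(\omega_k).
\end{equation}
The sequences $\ps{z_k}{\eps_k}$ and $|\eps_k|^2-r\gamma_k$ are negligible. For large $n$ and all $\nu\in\Ri$, \eqref{eq:gain} therefore gives
\begin{align*}
\sum_{k=n}^{m-1}\Gamma_k(\nu)&\ge\tfrac12\tr[(2-K(\nu))W_{n,m}]-r\Lambda_{n,m}-\delta'(1+\Omega_{n,m})\\
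&=\sum_{k=n}^{m-1}\gamma_k\bigl\{\tr[(2-K(\nu))(2-K_k)^{-1}]-r\bigr\}\\
&\qquad+\tfrac12\tr[(2-K(\nu))\Delta_{n,m}]-\delta'(1+\Omega_{n,m}).
\end{align*}
Since $x-1\ge\log x$, the term in braces is at least $\Phi(\nu)-\Phi(\theta_k)$. Since $1\preceq2-K(\nu)\preceq2$, \eqref{eq:lower} implies
\[
\tr[(2-K(\nu))\Delta_{n,m}]\ge|\Delta_{n,m}|-(2r+1)\,\delta'(1+\Omega_{n,m}).
\]

\emph{Step 3: absorption of the error.} By \eqref{eq:u}, $\omega_k\le C(|u_k|^2+|\eps_k|^2+\gamma_k)$ for large $k$. As $|\eps_k|^2-r\gamma_k$ is negligible, for large $n$,
\[
\Omega_{n,m}\le C(1+\Lambda_{n,m}+\tr W_{n,m})\le C(1+\Lambda_{n,m}+|\Delta_{n,m}|).
\]
Taking $\delta'$ small enough yields \eqref{eq:key}.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:select} and \ref{th:sharp}}

We start with two deterministic lemmas.

\begin{lemma}\label{lem:dense}
If $\theta$ has full support, then $\{\nu\in\Ri:\KL(\nu|\theta)<\infty\}$ is dense in $\Ri$.
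\end{lemma}

\begin{proof}
The set $\mathcal D$ of probabilities with a bounded density with respect to $\theta_j$ is convex and weakly dense. Its set of means is convex and dense in the convex hull of $A_j$, so it contains a closed ball of some radius $\varrho>0$ around $\kappa_{\star,j}$. Given $\nu\in\Ri$, take $\nu'\in\mathcal D$ close to $\nu_j$, with mean $\kappa_{\star,j}+b$. If $b\ne0$, mix $\nu'$ with an element of $\mathcal D$ of mean $\kappa_{\star,j}-\varrho b/|b|$, giving this element the small weight $|b|/(\varrho+|b|)$.
\end{proof}

\begin{lemma}\label{lem:laplace}
Let $\vartheta$ be a probability with support $A_j$, and let
\[
\vartheta_m=\exp\{s_m(h_m-f_m)\}\,\vartheta
\]
be probabilities whose means tend to $\kappa_{\star,j}$. Suppose that $s_m\ge1$, that $h_m$ is affine, and that $f_m$ tends uniformly to a continuous function $f$. Then $(h_m)$ is bounded.

If moreover $s_m\to\infty$ and $h_m\to h$, then $h\le f$ on $A_j$, the limit points of $\vartheta_m$ are carried by $\{h=f\}$, and $s_m^{-1}\log\vartheta_m(B)\to\sup_B(h-f)$ for every nonempty open $B\subset A_j$.
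\end{lemma}

\begin{proof}
The last limit follows from the uniform convergence of $h_m-f_m$, since every nonempty open set has positive $\vartheta$-measure. With $B=A_j$ it gives $\max(h-f)=0$. With $B=\{f-h>e\}$, $e>0$, it gives the claim on limit points.

Suppose that the supremum norm $\|h_m\|$ tends to infinity along a subsequence. We may assume that $h_m/\|h_m\|\to h\ne0$. Apply the part just proved, with $s_m\|h_m\|$, $h_m/\|h_m\|$ and $f_m/\|h_m\|$. It gives $h\le0$ on $A_j$ and $h(\kappa_{\star,j})=0$. By H2(a) this forces $h=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:select}]
Fix a sample point of $\Ev$ at which Proposition~\ref{prop:key} holds and $\xi_k\to0$.

\emph{Proof of (ii).} Let $\delta>0$ and take $n=n_0$. By Lemma~\ref{lem:dense}, there is $\nu\in\Ri$ with $\KL(\nu|\theta_n)<\infty$ and $\Phi(\nu)\ge\Phi^\circ-\delta$. By \eqref{eq:tele}, the left side of \eqref{eq:key} is bounded above. Since $\Lambda_m\to\infty$,
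\[
\limsup_m\Lambda_m^{-1}\Bigl\{\sum_{k=n}^{m-1}\gamma_k(\Phi^\circ-\Phi(\theta_k))+\tfrac14|\Delta_{n,m}|\Bigr\}\le2\delta.
\]
This upper limit does not depend on $n$, so it is at most zero. Also $\liminf_k(\Phi^\circ-\Phi(\theta_k))\ge0$. Hence, for a fixed large $n$,
\begin{equation}\label{eq:ces}
\Lambda_m^{-1}\sum_{k=n}^{m-1}\gamma_k|\Phi^\circ-\Phi(\theta_k)|\to0,\qquad\Lambda_m^{-1}\Delta_{n,m}\to0.
\end{equation}
With \eqref{eq:gap}, this proves the first claim of (ii). It follows that
\[
\Lambda_m^{-1}W_{n,m}\longrightarrow2(2-K^\circ)^{-1}.
\]
Uniformly in $a\in A_j$,
\[
\log F_{k,j}(a)=\ps{a-\kappa_{k,j}}{\alpha_{k,j}}-\tfrac12\ps{a-\kappa_{\star,j}}{\alpha_{k,j}}^2+o(|u_k|^2),
\]
and $\alpha_{k,j}=\pi_j^{-1}(I^{1/2}u_k)_j$. Summing over $k$ gives
\[
\theta_{m,j}=\exp\{\Lambda_m(h_m-f_m)\}\,\theta_{n,j},
\]
with $h_m$ affine and $f_m\to q_j$ uniformly. Consider a subsequence along which $\theta_{m,j}$ converges. By Lemma~\ref{lem:laplace}, we may assume that $h_m\to h$ along it. Then $h\le q_j$ and the limit of $\theta_{m,j}$ is carried by $\{h=q_j\}$. By ($*$), $h\in\mathcal H_j$ and this limit is carried by $A_j^\circ$.

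\emph{Proof of (iii).} An affinely independent set carries at most one probability with mean $\kappa_{\star,j}$. Apply (ii) and Proposition~\ref{prop:geom}(iii).

\emph{Proof of (iv).} Two elements of $\mathcal H_j$ agree on $A_j^\circ$, so they are equal. By the proof of (ii), every limit point of the bounded sequence $(h_m)$ lies in $\mathcal H_j$. Thus $h_m\to h_j$, and Lemma~\ref{lem:laplace} gives the claim.

\emph{Proof of (i).} Let $V(\theta)\eqdef\inf_{\nu\in\Ri^\circ}\KL(\nu|\theta)$. The dictionaries are finite, so $\KL(\nu|\theta)\to0$ when $\theta\to\nu$. By compactness, for every $e>0$ there is $\delta\in(0,e)$ such that, for large $k$,
\[
\Phi(\theta_k)>\Phi^\circ-\delta\quad\Longrightarrow\quad V(\theta_k)\le e.
\]
By \eqref{eq:ces}, the condition on the left holds for infinitely many $k$. For large $m$, let $n\le m$ be the last such index. By \eqref{eq:tele} and \eqref{eq:key},
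\[
V(\theta_m)\le V(\theta_n)+\delta+\sum_{k=n}^{m-1}\gamma_k(\Phi(\theta_k)-\Phi^\circ+\delta)\le2e+C\gamma_n,
\]
because only the term $k=n$ of the sum can be positive. Hence $V(\theta_m)\to0$, and Pinsker's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Now $\Lambda_m$ is bounded. Fix a large $n$ and $\nu\in\Ri$ with $\KL(\nu|\theta_n)<\infty$. By \eqref{eq:tele} and \eqref{eq:key}, $\Delta_{n,m}$ is bounded, so $\sum_{k\ge n}|u_k|^2<\infty$. Therefore $\theta_{m,j}=\exp(h_m-f_m)\,\theta_{n,j}$, where $h_m$ is affine and $f_m$ converges uniformly to a continuous $f$. By Lemma~\ref{lem:laplace}, $(h_m)$ is bounded.

Two limit points $h,h'$ define probabilities $\vartheta=\exp(h-f)\,\theta_{n,j}$ and $\vartheta'=\exp(h'-f)\,\theta_{n,j}$ with the same mean. Hence
\[
\KL(\vartheta|\vartheta')+\KL(\vartheta'|\vartheta)=\int(h-h')\,\rmd(\vartheta-\vartheta')=0,
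\]
and $h=h'$. The density of $\theta_{m,j}$ with respect to $\theta_{n,j}$ thus converges uniformly to a positive function. The last claim follows from Proposition~\ref{prop:geom}(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{th:event}}

With an infinite dictionary, suboptimal fixed points of the limiting EM map may accumulate on the ridge. We rule out a slow escape along them by the suffix averaging device of Shamir and Zhang \cite{SZ}, in the following form.

\begin{lemma}\label{lem:suffix}
Let $D_l,\dots,D_m\ge0$, $\eta\in[0,1)$ and $\delta\ge0$. Suppose that
\[
\frac{1-\eta}{m-n}\sum_{k=n+1}^mD_k\le D_n+\delta\qquad\text{for }l\le n<m.
\]
Then $D_m\le i^\eta\bigl(i^{-1}\sum_{k=l}^mD_k+\delta\log i\bigr)$, where $i=m-l+1$.
\end{lemma}

\begin{proof}
Let $\bar D_p$ be the mean of the last $p$ terms. The assumption with $n=m-p$ gives
\[
\bar D_{p+1}\ge\Bigl(1-\frac\eta{p+1}\Bigr)\bar D_p-\frac\delta{p+1}\ge\Bigl(\frac p{p+1}\Bigr)^\eta\bar D_p-\frac\delta{p+1}.
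\]
By induction, $\bar D_i\ge i^{-\eta}D_m-\delta\log i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:event}(i)]
We drop the index $j$ and write $g_\star=g_{\kappa_\star}$. Here $F_k(a)$ is the mean of $(g^a/g_{\kappa_k})(Y_t)$ over the block. For $\kappa$ interior to the convex hull of $A$, put
\[
\bar F_\kappa(a)\eqdef\int\frac{g^a}{g_\kappa}\,g_\star\,\rmd\mu,\qquad D(\kappa)\eqdef\int g_\star\log\frac{g_\star}{g_\kappa}\,\rmd\mu,\qquad D_k\eqdef D(\kappa_k).
\]
By H2(a), $g^a\le Cg_\star$ (see Section~\ref{sec:hmm}). Under S1(b) the ratios $g^a/g_\kappa$ thus lie in $[1/C,C]$, and $\PP(\Ev_0)=1$. Under S1(a), $\Ev_0$ holds if every possible letter occurs in every block, and the probability of this tends to one as $c\to\infty$.

Almost surely on $\Ev_0$, there is $n_0$ such that
\begin{equation}\label{eq:rel}
\sup_a\bigl|\log F_k(a)-\log\bar F_{\kappa_k}(a)\bigr|\le\delta_k\eqdef\gamma_k^{1/4}\qquad\text{for }k\ge n_0.
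\end{equation}
This follows from Hoeffding's inequality and the Borel--Cantelli lemma. Under S1(a), apply the inequality to the frequencies of the letters. Under S1(b), apply it given $\F_k$ to the values of the affine function $F_k$ on an affine basis contained in $A$.

Let $\nu$ have an interior mean $\kappa'$, and let $\nu^+\eqdef\bar F_{\kappa'}\nu$. Apply Jensen's inequality under the probability density $g^ag_\star/(g_{\kappa'}\bar F_{\kappa'}(a))$, and integrate with respect to $\nu^+$. This gives the inequality of \cite{CT,Cover},
\begin{equation}\label{eq:CT}
\int\log\bigl(\bar F_\kappa/\bar F_{\kappa'}\bigr)\,\rmd\nu^+\ge D(\kappa)-D(\kappa').
\end{equation}
First take $\nu\in\Ri$ with $\KL(\nu|\theta_{n_0})<\infty$. Since $\bar F_{\kappa_\star}=1$, \eqref{eq:tele} and \eqref{eq:rel} give
\[
\sum_{k=n_0}^mD_k\le\KL(\nu|\theta_{n_0})+\sum_{k=n_0}^m\delta_k=o(m).
\]
Next take $\nu=\theta_n$ with $n\ge n_0$. By \eqref{eq:tele},
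\[
\sum_{k=n}^m\Gamma_k(\nu^+)\le\KL(\nu^+|\theta_n)=\int\log\bar F_{\kappa_n}\,\rmd\nu^+.
\]
This last integral is nonnegative, so \eqref{eq:CT} gives $\int\log\bar F_{\kappa_k}\,\rmd\nu^+\ge D_k-D_n$. With \eqref{eq:rel}, we obtain
\[
\sum_{k=n+1}^m(D_k-D_n)\le\sum_{k=n}^m\delta_k\le2(m-n)\delta_n.
\]
Lemma~\ref{lem:suffix}, with $l=\lceil m/2\rceil$, $\eta=0$ and $\delta=2\delta_l$, shows that $D_m\to0$. Finally $|z_m|^2\le CD_m$, by Pinsker's inequality and H3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:event}(ii)]
Put $b=\min(\beta,1)/4$ and $\delta_k=c^{-1/4}(k+1)^{-b}\ge\gamma_k^{1/4}$. By \eqref{eq:N2}, the event $\{\xi_k\le\delta_k\text{ for all }k\}$ has probability tending to one as $c\to\infty$. We work on this event.

Let $e>0$ be small. Choose $\varsigma\in(0,e]$ such that $|z(\theta)|\le\varsigma$ implies $M(\theta)\succeq-e$. Suppose that $|z_k|\le\varsigma$ for all $k\le m$. For large $c$ and $k\le m$, \eqref{eq:N3} gives $|u_k+z_k|\le C(|z_k|^2+\delta_k)$, and the factors $F_{k,j}$ exceed $1/2$. By \eqref{eq:gain}, whenever $|z(\nu')|\le\varsigma$,
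\begin{equation}\label{eq:crude}
2\Gamma_k(\nu')\ge|z_k|^2+z_k^TM(\nu')z_k-2\ps{z(\nu')}{z_k}-C(e|z_k|^2+\delta_k).
\end{equation}
The constants do not depend on $e$. Taking $\nu'=\nu$ and using \eqref{eq:tele}, we get
\begin{equation}\label{eq:sumz}
\sum_{k=0}^m|z_k|^2\le C\bigl(e_0+c^{-1/4}(m+1)^{1-b}\bigr).
\end{equation}
Now take $\nu'=\theta_{n+1}$ with $n<k\le m$. By \eqref{eq:z}, $z(\nu')=M_nz_n+O(|z_n|^2+\delta_n)$ and $M(\nu')=M_n+O(e+\delta_n)$. Moreover $-e\preceq M_n\preceq1$ and
\[
z_k^TM_nz_k-2z_n^TM_nz_k=(z_k-z_n)^TM_n(z_k-z_n)-z_n^TM_nz_n.
\]
So \eqref{eq:crude} gives
\[
2\Gamma_k(\theta_{n+1})\ge(1-Ce)|z_k|^2-(1+Ce)|z_n|^2-C\delta_n.
\]
By \eqref{eq:tele}, $\sum_{k=n+1}^m\Gamma_k(\theta_{n+1})\le0$. Fix $e$ so small that Lemma~\ref{lem:suffix} applies to $D_k=|z_k|^2$ with $\eta=b/2$, $l=\lceil m/2\rceil$ and $\delta=C\delta_l$. With \eqref{eq:sumz}, it yields
\[
|z_m|^2\le C(e_0+c^{-1/4})(m+1)^{-b/4}.
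\]
We also have $|z_{m+1}|\le C(|z_m|+\delta_m)$, and $|z_0|^2\le Ce_0$ by Pinsker's inequality. If $e_0$ and $1/c$ are small enough, then $|z_m|\le\varsigma$ for all $m$ by induction. Hence all the factors are positive and $z_m\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:constant}}

Put $\gamma=1/\tau$. By Lemma~\ref{lem:dense}, choose $\nu\in\Ri$ with $\KL(\nu|\theta_0)<\infty$ and $\Phi(\nu)\ge\Phi^\circ-\gamma$. All the estimates below are uniform in $\nu$ and $\theta_0$. Under S1(b), $F_k$ takes values in $[1/C,C]$, so $u_k$ and $\Gamma_k(\nu)$ are bounded. By \eqref{eq:tele} and the strong law for bounded martingale increments, for every $L\ge0$,
\begin{equation}\label{eq:slln}
\limsup_n\frac1n\sum_{k<n}\E[\Gamma_{k+L}(\nu)|\F_k]\le0\qquad\PP\text{-a.s.}
\end{equation}
Given $\F_k$, $F_k(a)$ has mean $\bar F_{\kappa_k}(a)$ and variance at most $C\gamma$. Expanding the logarithm and using \eqref{eq:CT}, we get
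\begin{equation}\label{eq:global}
\E[\Gamma_k(\nu)|\F_k]\ge D(\kappa_k)-C\gamma\ge|z_k|^2/C-C\gamma.
\end{equation}
Fix $R,L\ge1$ and call an index $k$ good if $|z_k|^2\le R\gamma$. By \eqref{eq:slln} and \eqref{eq:global}, the other indices have upper frequency at most $C/R$. At these indices, $\E[\Gamma_{k+L}(\nu)|\F_k]\ge-C\gamma$.

All the variables being bounded, \eqref{eq:N3} implies that
\[
|u_i-\eps_i+z_i|\le C\{(\xi_i+|z_i|)^2+\gamma\}
\]
without any smallness condition. Condition on $\F_k$, with $k$ good, and let $\tau\to\infty$. By \eqref{eq:N2} and \eqref{eq:z}, the variables $\xi_i$, $z_i$, $u_i$ and $K_i-K_k$, for $k\le i\le k+L$, are $O(\gamma^{1/2})$ in every $\mathrm L_p$. At the index $k+L$, the remainder in \eqref{eq:lin} is thus $O(\gamma)$, and those in \eqref{eq:gain} and \eqref{eq:ident} are $O(\gamma^{3/2})$. The cross terms have zero conditional expectation. For large $\tau$, \eqref{eq:N1} and \eqref{eq:BB} give
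\[
\E[u_{k+L}u_{k+L}^T|\F_k]\succeq\gamma\{2(2-K_k)^{-1}-1/L\},
\]
and therefore
\begin{align*}
\E[\Gamma_{k+L}(\nu)|\F_k]&=\tfrac12\tr\bigl[(2-K(\nu))\,\E[u_{k+L}u_{k+L}^T|\F_k]\bigr]-r\gamma+O(\gamma^{3/2})\\
&\ge\gamma\{\Phi^\circ-\Phi(\theta_k)-r/L-o(1)\}.
\end{align*}
At a good index, $\Phi^\circ-\Phi(\theta_k)\ge-o(1)$. By \eqref{eq:gap}, this difference is at least $\delta(e)$ if $\dist(\theta_k,\Ri^\circ)\ge e$ and $\tau$ is large. By \eqref{eq:slln}, the upper frequency in the theorem is then at most
\[
C/R+\{C/R+r/L+o(1)\}/\delta(e).
\]
Choose $R$ and $L$ large, and then $\tau$ large. \qed

\section{General results on HMM}\label{sec:hmm}

This section proves Proposition~\ref{prop:noise}. The estimates are close to known ones: they combine the forward and backward forgetting of \cite[Section~3]{LFsupp} with the cumulant expansions of \cite{BRR}. We assume H1--2.

\subsection{Forgetting and bounded differences}

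By H2(a), there is $\varrho>0$ such that the convex hull of each $A_j$ contains the ball of radius $\varrho$ around $\kappa_{\star,j}$. A nonnegative affine function $f$ on this ball satisfies $|\nabla f|\le f(\kappa_{\star,j})/\varrho$. With the convention $0/0=1$, the ratios $m_\kappa/m_{\kappa_\star}$ and $g_\kappa/g_{\kappa_\star}$ are therefore affine in $\kappa$, with gradients bounded by $1/\varrho$. On $\mathcal V\eqdef\{|\kappa-\kappa_\star|\le\varrho/2\}$ they lie in $[1/2,3/2]$, and their logarithms have bounded derivatives of every order.

We only consider observations $y$ with $0<\int g_{\kappa_\star}(x,y)\lambda(\rmd x)<\infty$, as is almost surely the case. For $\kappa\in\mathcal V$, the states $X_{0:\tau}$ form a Markov chain given $y_{1:\tau}$. The kernel from $X_t$ to $X_{t+1}$ depends on $(\chi,y_{1:\tau})$ only through $y_{t+1:\tau}$. The kernel from $X_{t+1}$ to $X_t$ depends on it only through $(\chi,y_{1:t})$. Both have Dobrushin coefficient at most $\rho\eqdef1-\sigma_-/(3\sigma_+)$; see the proof of \cite[Lemma~3.1]{LFsupp}.

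\begin{lemma}\label{lem:diff}
The following bounds hold uniformly in $\kappa\in\mathcal V$, $\chi$, $\tau$ and the observations.
\begin{enumerate}[(i)]
\item $|\nabla^i\ell^\chi_\tau|\le C\tau$ for $i=1,2,3$, and $|\nabla N^\chi_{\tau,j}|\le C\tau$.
\item Let $\Psi^\chi$ be one of $\nabla\ell^\chi$, $\nabla^2\ell^\chi$ and $N^\chi_j$. Changing $\chi$, or one observation, changes $\Psi^\chi$ by at most $C$. Moreover,
\[
|\Psi^\chi(y_{1:\tau})-\Psi^\chi(y_{1:s})-\Psi^\chi(y_{s+1:\tau})|\le C\qquad\text{for }1\le s<\tau.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiate under the integral sign. Each coordinate of each of these quantities is a finite sum of expressions
\[
\sum_{t_1,\dots,t_p=1}^\tau\operatorname{cum}(f^1_{t_1},\dots,f^p_{t_p}),\qquad p\le3.
\]
Here $f^i_t=f^i(X_{t-1},X_t,y_t)$ with $f^i$ bounded, and the joint cumulants are conditional on $y_{1:\tau}$. A cumulant of order two or three is the covariance of the products of the centered factors on either side of the largest gap between the times. It is therefore at most $C\rho^{(\max t_i-\min t_i)/2}$ in absolute value. This proves (i).

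For $\Psi^\chi$ only $p\le2$ occurs. Changing $y_s$, or $\chi$ if $s=0$, leaves unchanged the forward kernels after $s$ and the backward kernels before $s$. Consider a term with extreme times $t\le t'$, and let $d$ be the distance from $s$ to $[t,t']$. The conditional law of $X_{t-1:t'}$ changes by at most $C\rho^d$ in total variation. So the term changes by at most $C\min(\rho^d,\rho^{(t'-t)/2})$. The sum of these bounds over $t\le t'$ is at most $C\sum_{l\ge0}(l+1)\rho^{l/4}$.

When the block is cut after time $s$, the left piece keeps its backward kernels and the right piece keeps its forward kernels. The same bound applies to their terms. The covariances that straddle the cut have a bounded sum.
\end{proof}

\subsection{Fluctuations of the score on a block}\label{sec:noise}

Let $\E_\chi$ denote expectation under the parameter $\kappa_\star$ with $X_0\sim\chi$.

\begin{lemma}\label{lem:moments}
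The limit $I$ in H3 exists and does not depend on $\chi$. At $\kappa=\kappa_\star$, uniformly in $\chi$,
\begin{gather*}
\E_\chi[\nabla\ell^\chi_\tau]=0,\qquad\E_\chi[N^\chi_{\tau,j}]=\tau\pi_j+O(1),\\
\E_\chi[\nabla\ell^\chi_\tau(\nabla\ell^\chi_\tau)^T]=-\E_\chi[\nabla^2\ell^\chi_\tau]=\tau I+O(1).
\end{gather*}
If $f$ is a linear form of norm one applied to $\Psi^\chi(Y_{1:\tau})$, then for all $s\in\R$,
\[
\E_\chi[\exp(s(f-\E_\chi f))]\le\exp(C\tau s^2).
\]
\end{lemma}

\begin{proof}
By H2(b), two copies of the HMM with different initial states can be coupled so that the expected number of times at which they differ is bounded. By Lemma~\ref{lem:diff}(ii), changing the law of $X_0$ changes the expectation of $f$ by $O(1)$. For the same reason, the Doob martingale of $f$ in the filtration of $(X_t,Y_t)$ has bounded increments. The Azuma--Hoeffding bound gives the last claim.

Let $b_\tau=\E[\nabla^2\ell^\chi_\tau]$. By stationarity and Lemma~\ref{lem:diff}(ii), $|b_{\tau+\tau'}-b_\tau-b_{\tau'}|\le C$. Fekete's lemma shows that $b_\tau/\tau$ has a limit $-I$, with $|b_\tau+\tau I|\le C$. The limit is free of $\chi$ by Lemma~\ref{lem:diff}(ii).

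The likelihood ratio $\exp(\ell^\chi_\tau(\kappa)-\ell^\chi_\tau(\kappa_\star))$ is a polynomial in $\kappa$ with bounded coefficients, and its $\E_\chi$-expectation is one on $\mathcal V$. Differentiating twice gives the identities for the score. The formula for $N^\chi_{\tau,j}$ follows from the tower property and the coupling.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Let $\ell$ and $N_j$ be computed on the block $Y_{T_k+1:T_{k+1}}$, with the Dirac mass at $X_{T_k}$ as initial distribution. Set
\begin{gather*}
\eps_k\eqdef\gamma_kI^{-1/2}\nabla\ell(\kappa_\star),\\
\xi_k\eqdef|\eps_k|+\gamma_k+|\gamma_k\nabla^2\ell(\kappa_\star)+I|+\sum_j|\gamma_kN_j(\kappa_\star)-\pi_j|.
\end{gather*}
These variables are bounded by Lemma~\ref{lem:diff}(i). The Markov property and Lemma~\ref{lem:moments} give $\E[\eps_k|\F_k]=0$, \eqref{eq:N1} and \eqref{eq:N2}. If $\kappa_k\in\mathcal V$, Taylor's formula and Lemma~\ref{lem:diff} give
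\begin{align*}
\gamma_k\nabla\ell^{\chi_k}_{\tau_{k+1}}(\kappa_k)&=I^{1/2}(\eps_k-z_k)+O(\gamma_k+\xi_k|z_k|+|z_k|^2),\\
\gamma_kN^{\chi_k}_{\tau_{k+1},j}(\kappa_k)&=\pi_j+O(\xi_k+|z_k|).
\end{align*}
When $\xi_k+|z_k|$ is small the second quantity is positive, and taking the ratio yields \eqref{eq:N3}.
\end{proof}

\section{Applications}\label{sec:appli}

In this section H4 holds, with $\beta\le1$ unless stated otherwise.

\subsection{Binomial mixtures}\label{sec:binom}

Let the $Y_t$ be independent and binomial with $d$ trials and a random success probability $p\in[0,1]$. The label is $a=(p,\dots,p^d)$. If the true mixing law has infinite support, then H1--3 and S1(a) hold. The factors $F_k$ are positive for $0<p<1$, so $\Ev_0$ is certain and $\PP(\Ev)=1$ by Theorem~\ref{th:event}(i).

For $h\in\mathcal H$, $q-h$ is a polynomial in $p$ of degree exactly $2d$ that is nonnegative on $[0,1]$. Its zeros in $(0,1)$ are multiple, so $A^\circ$ has at most $d+1$ points. They are affinely independent, by the Vandermonde determinant. Theorem~\ref{th:select}(iii) shows that, from every $\theta_0$ with full support, BOEM converges almost surely to one and the same measure, which has at most $d+1$ atoms. For $\beta>1$, Theorem~\ref{th:sharp} shows that an initial density leads almost surely to a limit that is again a density.

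For an explicit rate, take $d=1$, the dictionary $A=\{0.1,\,0.4,\,0.6,\,0.9\}$ and $\kappa_\star=1/2$. Then $I=4$, $\Sigma^\circ=0.01$ and $(q-h)(a)=(a-0.4)(a-0.6)/0.49$. With $\tau_n=\lceil cn\rceil$, the weights of $0.4$ and $0.6$ tend to $1/2$, and those of $0.1$ and $0.9$ are $n^{-15/(49c)+o(1)}$ almost surely.

\subsection{Two variables that are never observed together}

Let $U$ and $V$ take finitely many values, each with positive probability, and let $\theta$ be their joint law. Each observation reveals either $U$ or $V$, with probability $1/2$ each. The label is the vector of indicators of all values of $U$ but one and all values of $V$ but one. The ridge is the set of couplings of the true marginals. In terms of the covariance blocks of the label, $I^{-1}=2\operatorname{diag}(C_U,C_V)$ and
\[
\Phi(\theta)=\log\det I+\log\det\begin{pmatrix}3C_U&-C_{UV}\\-C_{UV}^T&3C_V\end{pmatrix}.
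\]
By Fischer's inequality, $\Phi$ is maximal only when $C_{UV}=0$. Almost surely on $\Ev_0$, BOEM therefore converges to the independent coupling, whatever the dependence in $\theta_0$ or in the true law. The selected parameter is not sparse here. Moreover $\tr M$ is constant on the ridge, so the determinant in $\Phi$ cannot be replaced by a trace.

\subsection{Finite state-space HMM}

Let $\X$ be finite. Give each row of the transition matrix its own type, with the Dirac masses as dictionary, so that \eqref{eq:boem} updates the matrix by the Baum--Welch formula. Let each state $j$ emit from an unknown mixture over a dictionary $A_j$. Assume H2--3. By Theorem~\ref{th:select}(iii), the following holds almost surely on $\Ev$, whatever the true transition matrix and the initial distributions $\chi_k$.
\begin{enumerate}[(a)]
\item If $\kappa_{\star,j}\in A_j$, then $0\in\mathcal H_j$ and $A_j^\circ=\{\kappa_{\star,j}\}$. The mixture of state $j$ collapses to this single component, even if the data were generated with all the components active.
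\item If $r_j=1$ and $\kappa_{\star,j}\notin A_j$, let $a_-<\kappa_{\star,j}<a_+$ be the two nearest labels. Then $q_j-h_j$ is a positive multiple of $(a-a_-)(a-a_+)$, and only $a_-$ and $a_+$ survive.
\item If state $j$ emits a binomial mixture with $d$ trials, the argument of Section~\ref{sec:binom} applies. Its mixing law converges to a deterministic measure with at most $d+1$ atoms.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BN}
J.~R. Bellegarda and D.~Nahamoo.
\newblock Tied mixture continuous parameter modeling for speech recognition.
\newblock {\em IEEE Trans. Acoust. Speech Signal Process.}, 38(12):2033--2045, 1990.

\bibitem{BRR}
P.~J. Bickel, Y.~Ritov, and T.~Ryd\'en.
\newblock Hidden Markov model likelihoods and their derivatives behave like i.i.d. ones.
\newblock {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 38(6):825--846, 2002.

\bibitem{BGVV}
G.~Blanc, N.~Gupta, G.~Valiant, and P.~Valiant.
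\newblock Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process.
\newblock In {\em Conference on Learning Theory}, 2020.

\bibitem{CM}
O.~Capp\'e and E.~Moulines.
\newblock On-line expectation-maximization algorithm for latent data models.
\newblock {\em J. R. Stat. Soc. B}, 71(3):593--613, 2009.

\bibitem{Cover}
T.~M. Cover.
\newblock An algorithm for maximizing expected log investment return.
\newblock {\em IEEE Trans. Inform. Theory}, 30(2):369--373, 1984.

\bibitem{CT}
I.~Csisz\'ar and G.~Tusn\'ady.
\newblock Information geometry and alternating minimization procedures.
\newblock {\em Statist. Decisions}, Suppl.~1:205--237, 1984.

\bibitem{DML}
A.~Damian, T.~Ma, and J.~D. Lee.
\newblock Label noise SGD provably prefers flat global minimizers.
\newblock In {\em Advances in Neural Information Processing Systems}, 2021. arXiv:2106.06530.

\bibitem{DLR}
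A.~P. Dempster, N.~M. Laird, and D.~B. Rubin.
\newblock Maximum likelihood from incomplete data via the EM algorithm.
\newblock {\em J. R. Stat. Soc. B}, 39(1):1--38, 1977.

\bibitem{LF}
S.~Le~Corff and G.~Fort.
\newblock Online Expectation Maximization based algorithms for inference in hidden Markov models.
\newblock {\em Electron. J. Stat.}, 7:763--792, 2013. arXiv:1108.3968.

\bibitem{LFsupp}
S.~Le~Corff and G.~Fort.
\newblock Supplement paper to ``Online Expectation Maximization based algorithms for inference in hidden Markov models''.
\newblock arXiv:1108.4130, 2011.

\bibitem{LWA}
Z.~Li, T.~Wang, and S.~Arora.
\newblock What happens after SGD reaches zero loss? A mathematical framework.
\newblock In {\em International Conference on Learning Representations}, 2022. arXiv:2110.06914.

\bibitem{PRF}
L.~Pillaud-Vivien, J.~Reygner, and N.~Flammarion.
\newblock Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation.
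\newblock In {\em Conference on Learning Theory}, 2022. arXiv:2206.09841.

\bibitem{Rajan}
V.~T. Rajan.
\newblock Optimality of the Delaunay triangulation in $\mathbb R^d$.
\newblock {\em Discrete Comput. Geom.}, 12:189--202, 1994.

\bibitem{SZ}
O.~Shamir and T.~Zhang.
\newblock Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes.
\newblock In {\em International Conference on Machine Learning}, 2013.

\bibitem{VSK}
Y.~Vardi, L.~A. Shepp, and L.~Kaufman.
\newblock A statistical model for positron emission tomography.
\newblock {\em J. Amer. Statist. Assoc.}, 80(389):8--20, 1985.

\end{thebibliography}
\end{document}
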